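# SHAPE OPTIMIZATION IN CONTACT PROBLEMS. A SHORT PROOF OF CONVERGENCE OF THE FINITE ELEMENT APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A partly clamped plane elastic body rests on a rigid frictionless foundation. Its contact boundary, a graph of bounded height and slope, is chosen to minimize the equilibrium potential energy at given area. Haslinger and Neittaanmäki proved that, for linear elements on uniformly regular meshes, a subsequence of the discrete optimal shapes and states converges to an optimal shape and its state. We give a short proof of their theorem which needs no domain-independent Korn inequality, no Sobolev extension operator and no limit passage in a variational inequality. It also gives strong H¹ convergence of these states away from the contact boundary.*

## 1. INTRODUCTION

This note concerns the finite element approximation of optimal contact boundaries in plane linear elasticity. Its purpose is to give a simpler proof of the main result of Haslinger and Neittaanmäki [11, Theorem 3.1].

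In [11] the limit is taken twice, first in the state inequality and then in the cost. The proof uses Calderón extensions, a diagonal sequence and estimates of boundary strips. It also imports four results on varying domains:

- a Korn inequality with a constant independent of the shape [12, 13];
- a density lemma for the moving constraint [12];
- the closedness of that constraint [10];
- the approximation of admissible shapes [1].

The later treatments known to us [8, 9] also proceed through the convergence of the state problems and a uniform Korn inequality. For the role of that inequality see also [7].

Here the displacement, its trace and its strain are extended *by zero*. The energy then becomes one convex functional on one Hilbert space, and the vertical displacement of the contact boundary is given by one bounded linear operator. Neither depends on the shape, so lower semicontinuity and closedness of the constraint are immediate. Only L² bounds are needed on the varying domains, and integration along segments provides them. A single chain of inequalities then identifies both the optimal shape and its state. None of the four results above is assumed, nor is the existence of an optimal shape.

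The ingredients have precedents. The final chain is the usual argument for convergence of minimizers under Γ-convergence [5]. Joint minimization over a graph and a displacement, with compactness on interior subdomains, is familiar from the theory of strained films [2]. Integrating the strain along segments is a classical device; see [3]. Lemma 3.2 is a known density result (cf. [6]), proved here for completeness. The approximation of shapes in Lemma 3.3 is the result of [1]. The truncation at −x₂ in that lemma is, as we recall, the device used for the density lemma in [9, 12]. Our contribution is the shorter route through these ideas.

Section 2 states the problem and Section 3 contains the proof. The numerical part of [11] is not discussed.

## 2. SETTING OF THE PROBLEM

Let $\hat\Omega=(a,b)\times(0,\gamma)$, and let $\Sigma$ be the union of its closed top and lateral sides. For a Lipschitz function $\alpha:[a,b]\to[0,\gamma)$, let $\Gamma_C(\alpha)$ be its graph and put

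$$\Omega(\alpha)=\{x\in\hat\Omega \mid x_2>\alpha(x_1)\},\qquad \Sigma(\alpha)=\{x\in\Sigma \mid x_2>\alpha(x_1)\}.$$

Given positive constants $C_0<\gamma$, $C_1$ and $C_2$, the admissible shapes form the set

$$\mathcal U_{ad}=\{\alpha\in C^{0,1}([a,b]) \mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1,\ \operatorname{meas}\Omega(\alpha)=C_2\},$$

which is assumed to be nonempty.

The body is clamped on $\Gamma_D(\alpha)=\Sigma(\alpha)\cap D$ and loaded on $\Gamma_P(\alpha)=\Sigma(\alpha)\setminus D$. Here $D\subset\Sigma$ is a fixed finite union of closed segments, and $\Gamma_D(\alpha)$ has positive length for each $\alpha\in\mathcal U_{ad}$. This makes explicit the partition of the boundary, which [11] indicates by a figure. Either part may reach the contact boundary.

The loads are $\mathbf F\in L^2(\hat\Omega)^2$ and $\mathbf P\in L^2(\Sigma)^2$. The coefficients $C_{ijkl}\in L^\infty(\hat\Omega)$ have the usual symmetries and are uniformly positive definite on symmetric matrices. With $\varepsilon(\mathbf v)=\frac12(\nabla\mathbf v+\nabla\mathbf v^T)$, set

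$$V(\alpha)=\{\mathbf v\in H^1(\Omega(\alpha))^2 \mid \mathbf v=0\text{ on }\Gamma_D(\alpha)\},$$

$$K(\alpha)=\{\mathbf v\in V(\alpha) \mid v_2\ge -x_2\text{ on }\Gamma_C(\alpha)\},$$

$$J_\alpha(\mathbf v)=\frac12\int_{\Omega(\alpha)}C_{ijkl}\,\varepsilon_{ij}(\mathbf v)\varepsilon_{kl}(\mathbf v)\,dx-\int_{\Omega(\alpha)}\mathbf F\cdot\mathbf v\,dx-\int_{\Gamma_P(\alpha)}\mathbf P\cdot\mathbf v\,ds .$$

We write $\|\cdot\|_{0,G}$ and $\|\cdot\|_{1,G}$ for the norms of $L^2(G)$ and $H^1(G)$. Besides textbook facts on Sobolev and Lipschitz functions, we use only Korn's theorem on a *fixed* domain [4, Section 6.15]:

**(K)** *Let $G$ be a bounded Lipschitz plane domain. If $\mathbf v$ and $\varepsilon(\mathbf v)$ are square integrable on $G$, then $\mathbf v\in H^1(G)^2$. If in addition $\mathbf v=0$ on a boundary arc $\Gamma$ of positive length, then $\|\mathbf v\|_{1,G}\le C(G,\Gamma)\|\varepsilon(\mathbf v)\|_{0,G}$.*

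By (K), $J_\alpha$ has a unique minimizer $\mathbf u(\alpha)$ on the closed convex set $K(\alpha)$. This is the *state*; equivalently, it is the solution of the contact variational inequality. With $E(\alpha)=J_\alpha(\mathbf u(\alpha))$, the design problem is

$$(\mathbf P)\qquad\text{minimize }E\text{ over }\mathcal U_{ad}.$$

To remove the dependence on the domain, introduce the Hilbert space

$$H=L^2(\hat\Omega)^2\times L^2(\Sigma)^2\times L^2(\hat\Omega;\mathbb R^{2\times2}_{\rm sym}).$$

For $\mathbf v\in V(\alpha)$ put

$$Z_\alpha\mathbf v=\big(\mathbf v,\ \mathbf v|_{\Sigma(\alpha)},\ \varepsilon(\mathbf v)\big)\in H,$$

each entry being extended by zero. For $z=(\mathbf p,\mathbf q,\eta)\in H$ define

$$\mathcal J(z)=\frac12\int_{\hat\Omega}C_{ijkl}\,\eta_{ij}\eta_{kl}\,dx-\int_{\hat\Omega}\mathbf F\cdot\mathbf p\,dx-\int_\Sigma\mathbf P\cdot\mathbf q\,ds,$$

$$(Bz)(x_1)=q_2(x_1,\gamma)-\int_0^\gamma\eta_{22}(x_1,x_2)\,dx_2 .$$

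The functional $\mathcal J$ is convex and continuous, hence weakly lower semicontinuous. The operator $B:H\to L^2(a,b)$ is linear and bounded. Since $\varepsilon_{22}(\mathbf v)=\partial v_2/\partial x_2$, we have $(BZ_\alpha\mathbf v)(x_1)=v_2(x_1,\alpha(x_1))$ a.e. Thus, for $\mathbf v\in V(\alpha)$,

$$J_\alpha(\mathbf v)=\mathcal J(Z_\alpha\mathbf v),\qquad\quad \mathbf v\in K(\alpha)\iff BZ_\alpha\mathbf v+\alpha\ge0 .\tag{2.1}$$

## 3. FINITE ELEMENT APPROXIMATION OF (P)

We use the discretization of [11], with $h$ running through a sequence that tends to zero. For each $h$, take a partition $a=a_0<\dots<a_N=b$. Let $\mathcal U_{ad}^h$ consist of the members of $\mathcal U_{ad}$ that are affine on every $[a_{i-1},a_i]$.

For each $\alpha_h\in\mathcal U_{ad}^h$, a triangulation of $\Omega(\alpha_h)$ is given in which the piece of $\Gamma_C(\alpha_h)$ over each $[a_{i-1},a_i]$ is an edge. All triangles have diameter at most $h$. All angles are at least $\delta_0>0$, where $\delta_0$ is independent of $h$ and $\alpha_h$.

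Let $K_h(\alpha_h)$ be the set of continuous fields in $K(\alpha_h)$ that are affine on each triangle. The discrete state $\mathbf u_h(\alpha_h)$ is the minimizer of $J_{\alpha_h}$ on $K_h(\alpha_h)$, and $E_h(\alpha_h)$ is the minimum value. The discrete design problem is

$$(\mathbf P)_h\qquad\text{minimize }E_h\text{ over }\mathcal U_{ad}^h .$$

In [11] the mesh is also required to depend continuously on $\alpha_h$, so that $(\mathbf P)_h$ has a solution. We have no further use for this condition.

Three lemmas precede the theorem. The first gives the a priori bound. Put $\gamma_0=(C_0+\gamma)/2$ and $R=(a,b)\times(\gamma_0,\gamma)$.

**LEMMA 3.1:** *There is a constant $C$ such that, for every $\alpha\in\mathcal U_{ad}$ and every Lipschitz field $\mathbf v\in V(\alpha)$,*

$$\|Z_\alpha\mathbf v\|_H\le C\big(\|\mathbf v\|_{1,R}+\|\varepsilon(\mathbf v)\|_{0,\Omega(\alpha)}\big).$$

*Proof:* Let $\sigma=\min\{1/C_1,(b-a)/(2\gamma)\}$ and fix $x_1\in[a,b]$. By symmetry we may suppose that $x_1\le(a+b)/2$. Take $\mathbf e=(s,1)$ with $s=\sigma$ or $s=\sigma/2$. For $\alpha(x_1)<x_2<\gamma_0$, the choice of $\sigma$ ensures that the segment

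$$y=(x_1+s(t-x_2),\,t),\qquad x_2<t<\gamma,$$

lies in $\Omega(\alpha)$. Its part with $t>\gamma_0$ lies in $R$. The derivative of $\mathbf v(y)\cdot\mathbf e$ with respect to $t$ is $\mathbf e\cdot\varepsilon(\mathbf v)(y)\mathbf e$. Integrating from $x_2$ to $t$ and averaging over $t\in(\gamma_0,\gamma)$, we get for a.e. $x_2$

$$|\mathbf v(x)\cdot\mathbf e|^2\le\frac2{\gamma-\gamma_0}\int_{\gamma_0}^\gamma|\mathbf v(y)\cdot\mathbf e|^2dt+2\gamma\int_{x_2}^\gamma|\mathbf e\cdot\varepsilon(\mathbf v)(y)\mathbf e|^2dt .$$

Now integrate in $x_2$. The affine map $(x_2,t)\mapsto y$ has Jacobian of modulus $s$, and the two vectors $\mathbf e$ form a basis. Hence

$$\int_{\alpha(x_1)}^{\gamma_0}|\mathbf v(x_1,x_2)|^2dx_2\le C\big(\|\mathbf v\|_{0,R}^2+\|\varepsilon(\mathbf v)\|_{0,\Omega(\alpha)}^2\big),\tag{3.1}$$

with $C$ independent of $x_1$ and $\alpha$. Integrating (3.1) in $x_1$ bounds $\mathbf v$ on the part of $\Omega(\alpha)$ below height $\gamma_0$. Taking $x_1=a$ and $x_1=b$ bounds it on the corresponding part of $\Sigma(\alpha)$. Above that height, $\|\mathbf v\|_{1,R}$ controls both $\mathbf v$ and its trace. ∎

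The other two lemmas supply discrete competitors.

**LEMMA 3.2:** *Let $\Omega=\Omega(\beta)$ with $\beta\in\mathcal U_{ad}$. Let $S\subset\mathbb R^2\setminus\Omega$ be a closed set that meets $\partial\Omega$ in finitely many arcs and points. Every $f\in H^1(\Omega)$ whose trace vanishes a.e. on $S\cap\partial\Omega$ is a limit in $H^1(\Omega)$ of functions from $C_0^\infty(\mathbb R^2\setminus S)$.*

*Proof:* Let $A=\overline{\partial\Omega\setminus S}$, so that $A\cap S$ is finite. By truncation we may assume that $f$ is bounded. We may then assume that $f$ vanishes near each $p\in A\cap S$. Indeed, it can be multiplied by the cut-offs $\min\{1,(2+k^{-1}\log|x-p|)^+\}$, which tend to $1$ a.e. and have Dirichlet integral $2\pi/k$.

The compact set $A\cap\operatorname{supp}f$ now misses $S$. Choose $\theta\in C_0^\infty(\mathbb R^2\setminus S)$ equal to $1$ on it. Then $(1-\theta)f$ has zero trace on all of $\partial\Omega$, so it is a limit of functions from $C_0^\infty(\Omega)$. Also $\theta f=\lim\theta f_k$, where $f_k\in C^\infty(\mathbb R^2)$ tend to $f$ in $H^1(\Omega)$. ∎

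**LEMMA 3.3:** *For every $\beta\in\mathcal U_{ad}$,*

$$\limsup_{h\to0}\ \inf_{\mathcal U_{ad}^h}E_h\le E(\beta).$$

*Proof:* We approximate the shape, regularize the state, and interpolate.

*The shape.* For $|t|\le C_1h$, consider the piecewise affine function with nodal values

$$\min\{C_0,\max\{0,\beta(a_i)+t\}\}.$$

It obeys the bounds on height and slope, and differs from $\beta$ by at most $2C_1h$. It is $\le\beta$ for $t=-C_1h$ and $\ge\beta$ for $t=C_1h$. For some intermediate $t$ it therefore has the same integral as $\beta$. This gives $\beta_h\in\mathcal U_{ad}^h$ with $\beta_h\to\beta$ uniformly.

*The state.* Let $\mathbf v=\mathbf u(\beta)$. The function $g=\max\{v_2,-x_2\}-v_2$ has zero trace on $\Gamma_D(\beta)\cup\Gamma_C(\beta)$. By Lemma 3.2 we can approximate, in $H^1(\Omega(\beta))$, the components $v_i$ by smooth $\varphi_i$ vanishing near $D$, and $g$ by smooth $\psi$ vanishing near $D\cup\Gamma_C(\beta)$. Since truncation is continuous in $H^1$, the fields

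$$\mathbf w=\big(\varphi_1,\ \max\{\varphi_2,-x_2\}-\psi\big)$$

approximate $\mathbf v$ in $H^1(\Omega(\beta))^2$. On the closure of $\hat\Omega$, each such $\mathbf w$ is Lipschitz and satisfies

$$\mathbf w=0\ \text{ near }D,\qquad w_2\ge-x_2\ \text{ near }\Gamma_C(\beta).\tag{3.2}$$

*Interpolation.* Fix $\mathbf w$, and let $\mathbf w_h$ be its nodal interpolant on the mesh of $\Omega(\beta_h)$. Since $-x_2$ is affine, (3.2) gives $\mathbf w_h\in K_h(\beta_h)$ for small $h$. Moreover $|\mathbf w_h-\mathbf w|\le Ch$.

By the angle condition, an affine function bounded by $M$ at the vertices of a triangle $T$ has gradient at most $CM/\operatorname{diam}T$. Applied to $\mathbf w_h-\mathbf w(x)$ with $x\in T$, this bounds $\nabla\mathbf w_h$ uniformly. If $\mathbf w$ is differentiable at $x\in\Omega(\beta)$, apply it to $\mathbf w_h$ minus the first-order Taylor polynomial of $\mathbf w$ at $x$. The vertex values are then $o(\operatorname{diam}T)$, so by Rademacher's theorem $\nabla\mathbf w_h\to\nabla\mathbf w$ a.e. in $\Omega(\beta)$.

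As $\beta_h\to\beta$, it follows that $Z_{\beta_h}\mathbf w_h\to Z_\beta\mathbf w$ boundedly and almost everywhere, hence in $H$. Therefore

$$\inf_{\mathcal U_{ad}^h}E_h\le E_h(\beta_h)\le\mathcal J(Z_{\beta_h}\mathbf w_h)\longrightarrow J_\beta(\mathbf w).$$

Letting $\mathbf w\to\mathbf v$ finishes the proof. ∎

We can now prove Theorem 3.1 of [11], with strong convergence of the states in place of the weak convergence stated there. For positive integers $m$, put

$$G_m(\alpha)=\{x\in\hat\Omega \mid x_2>\alpha(x_1)+1/m\}.$$

**THEOREM 3.1:** *Under the above assumptions on the data and the meshes, let $\alpha_h^*$ solve $(\mathbf P)_h$. Then there is a solution $\alpha^*$ of $(\mathbf P)$ such that, along a subsequence,*

$$\alpha_h^*\to\alpha^*\ \text{ uniformly on }[a,b],\qquad E_h(\alpha_h^*)\to E(\alpha^*),$$

$$\mathbf u_h(\alpha_h^*)\to\mathbf u(\alpha^*)\ \text{ strongly in }H^1(G_m(\alpha^*))^2\ \text{ for every }m .$$

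*Proof:* By the Arzelà–Ascoli theorem, we may assume that $\alpha_h^*\to\alpha^*\in\mathcal U_{ad}$ uniformly. Write

$$\Omega_h=\Omega(\alpha_h^*),\qquad\mathbf u_h=\mathbf u_h(\alpha_h^*),\qquad z_h=Z_{\alpha_h^*}\mathbf u_h,\qquad G_m=G_m(\alpha^*).$$

The sets $G_m$ increase to $\Omega(\alpha^*)$. It therefore suffices to consider $m$ so large that $G_m\supset R$ and $\partial G_m$ contains a segment of $D$.

*Boundedness.* For each such $m$ and all small $h$ we have $G_m\subset\Omega_h$. Then (K) on $G_m$ gives

$$\|\mathbf u_h\|_{1,G_m}\le c_m\|\varepsilon(\mathbf u_h)\|_{0,\Omega_h}.\tag{3.3}$$

Lemma 3.1 and (3.3), for one fixed $m$, yield $\|z_h\|_H\le C\|\varepsilon(\mathbf u_h)\|_{0,\Omega_h}$. On the other hand, $0\in K_h(\alpha_h^*)$ implies $\mathcal J(z_h)\le0$, so $\|\varepsilon(\mathbf u_h)\|_{0,\Omega_h}^2\le C\|z_h\|_H$. Thus $z_h$ is bounded, and along a subsequence

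$$z_h\rightharpoonup z=(\mathbf u,\mathbf q,\eta)\quad\text{in }H .$$

*Admissibility of the limit.* For each $m$, the sequence $\mathbf u_h$ is bounded in $H^1(G_m)^2$ by (3.3), and it tends weakly to $\mathbf u$ in $L^2(G_m)^2$. Hence it tends weakly to $\mathbf u$ in $H^1(G_m)^2$. Consequently $\eta=\varepsilon(\mathbf u)$ in $\Omega(\alpha^*)$, and $\mathbf u\in H^1(\Omega(\alpha^*))^2$ by (K).

By weak continuity of the trace on each $G_m$, the function $\mathbf q$ is the trace of $\mathbf u$ on $\Sigma(\alpha^*)$ and vanishes on $\Gamma_D(\alpha^*)$. Below the graph of $\alpha^*$ we have $z=0$, since $z_h$ vanishes on $\{x_2<\alpha^*(x_1)-1/m\}$ for small $h$. Therefore $\mathbf u\in V(\alpha^*)$ and $z=Z_{\alpha^*}\mathbf u$.

The inequality $Bz_h+\alpha_h^*\ge0$ is preserved under weak convergence in $L^2(a,b)$. By (2.1), $\mathbf u\in K(\alpha^*)$.

*Optimality.* We have $\mathcal J(z_h)=\min_{\mathcal U_{ad}^h}E_h$. Weak lower semicontinuity and Lemma 3.3 give

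$$E(\alpha^*)\le J_{\alpha^*}(\mathbf u)=\mathcal J(z)\le\liminf_{h\to0}\mathcal J(z_h)\le\limsup_{h\to0}\mathcal J(z_h)\le\inf_{\mathcal U_{ad}}E\le E(\alpha^*).$$

Equality holds throughout. Hence $\alpha^*$ solves $(\mathbf P)$, the field $\mathbf u$ is the unique minimizer $\mathbf u(\alpha^*)$, and $E_h(\alpha_h^*)\to E(\alpha^*)$. This already proves the theorem as stated in [11].

*Strong convergence.* Both $\mathcal J(z_h)$ and its linear terms converge to their values at $z$, so the quadratic term does too. That term is the square of an equivalent Hilbert norm on $L^2(\hat\Omega;\mathbb R^{2\times2}_{\rm sym})$. The zero extensions of $\varepsilon(\mathbf u_h)$ therefore converge strongly to $\eta$. Applying (K) to $\mathbf u_h-\mathbf u$ on $G_m$ completes the proof. ∎

## REFERENCES

[1] D. BEGIS and R. GLOWINSKI, *Application de la méthode des éléments finis à l'approximation d'un problème de domaine optimal*, Appl. Math. Optim., 2 (1975), pp. 130-169.

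[2] E. BONNETIER and A. CHAMBOLLE, *Computing the equilibrium configuration of epitaxially strained crystalline films*, SIAM J. Appl. Math., 62 (2002), pp. 1093-1121.

[3] A. CIANCHI and V. G. MAZ'YA, *Sobolev inequalities for the symmetric gradient in arbitrary domains*, arXiv:1901.09897, 2019.

[4] P. G. CIARLET, *Linear and Nonlinear Functional Analysis with Applications*, SIAM, Philadelphia, 2013.

[5] G. DAL MASO, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[6] P. DOKTOR and A. ŽENÍŠEK, *The density of infinitely differentiable functions in Sobolev spaces with mixed boundary conditions*, Appl. Math., 51 (2006), pp. 517-547.

[7] J. HASLINGER, *A note on contact shape optimization with semicoercive state problems*, Appl. Math., 47 (2002), pp. 397-410.

[8] J. HASLINGER and R. A. E. MÄKINEN, *Shape optimization of materially non-linear bodies in contact*, Appl. Math., 42 (1997), pp. 171-193.

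[9] J. HASLINGER and R. A. E. MÄKINEN, *Introduction to Shape Optimization: Theory, Approximation, and Computation*, SIAM, Philadelphia, 2003.

[10] J. HASLINGER and P. NEITTAANMÄKI, *On the existence of optimal shapes in contact problems*, Numer. Funct. Anal. Optim., 7 (1984), pp. 107-124.

[11] J. HASLINGER and P. NEITTAANMÄKI, *Shape optimization in contact problems. Approximation and numerical realization*, RAIRO Modél. Math. Anal. Numér., 21 (1987), pp. 269-291.

[12] J. HASLINGER, P. NEITTAANMÄKI and T. TIIHONEN, *Shape optimization in contact problems based on penalization of the state inequality*, Apl. Mat., 31 (1986), pp. 54-77.

[13] J. A. NITSCHE, *On Korn's second inequality*, RAIRO Anal. Numér., 15 (1981), pp. 237-248.
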